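\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{asm}[teo]{Assumption}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exam}[teo]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\bm{\mathcal H}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\cone}{cone}

\title{A Primal-dual Line Search beyond Uniform Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

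\begin{abstract}
We study the primal-dual splitting algorithm with line search of Atenas, Brice\~no-Arias, Guerrero, and Rold\'an, in which one operator is only continuous. Its weak convergence, like that of Tseng's method, is known when the step-sizes stay away from zero or the operator has a uniform continuity property. We delete both hypotheses and leave the algorithm unchanged. Under a mild compatibility condition, which each of the former hypotheses implies, the iterates converge weakly to a solution whenever the sequence of accepted step-sizes is not in $\ell^2\setminus\ell^1$. This criterion is exact: every admissible sequence in $\ell^2\setminus\ell^1$ is returned by the line search on a problem for which the iterates diverge. If the set onto which the method projects contains the domain of the primal set-valued operator, an explicit average of the iterates converges weakly to a solution with no further hypothesis. We also show that Tseng's method with line search can diverge for a monotone operator of class $C^\infty$, and we give an application to convex problems with nonlinear compositions.
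\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the following inclusion, which is taken from \cite{ABGR}.

\begin{pro}\label{pro:main}
Let $\H$ and $\G$ be real Hilbert spaces. The data are maximally monotone operators $A\colon\H\to2^\H$ and $B\colon\G\to2^\G$, a bounded linear operator $L\colon\H\to\G$, a $\beta$-cocoercive operator $C\colon\H\to\H$ with $\beta>0$, a closed convex set $X\subset\H$, and a continuous operator $D\colon X\cup\dom A\to\H$ for which $A+D$ is maximally monotone. We seek a point of the set
\[
\bm Z=\big\{(x,u)\in X\times\G \;\big|\; 0\in Ax+Cx+Dx+L^*u,\ \ 0\in B^{-1}u-Lx\big\},
\]
which is assumed to be nonempty.
\end{pro}

When $\G=\{0\}$ and $C=0$, the standard method for this problem is Tseng's forward-backward-forward splitting with backtracking \cite{Tseng}. The cocoercive operator is added in \cite{BD}, and a further Lipschitzian operator in \cite{BR}. The general case is treated in \cite{ABGR} by a primal-dual method whose line search measures both the primal and the dual displacement. Assuming a local boundedness condition that makes the line search finite, \cite[Theorem~3.7]{ABGR} proves weak convergence under either of the following hypotheses, in which $(\tau_n)_{n\in\N}$ denotes the accepted step-sizes.
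\begin{enumerate}
\item[(S)] $\liminf\tau_n>0$.
\item[(U)] $Dx_k-Dy_k\to0$ whenever $(x_k)$ is a weakly convergent sequence in $X$, $(y_k)$ lies in $\dom A$, and $x_k-y_k\to0$.
\end{enumerate}
The third option in that theorem, uniform continuity on weakly compact sets, is shown there to imply (U).

An alternative of the same kind appears in \cite{Tseng,BD,BR} and, for forward-reflected-backward splitting, in \cite[Theorem~4.5]{MR}. Projective splitting is analyzed under mere continuity in \cite{JE} in finite dimensions, and under a Cauchy continuity condition otherwise. The recent methods of \cite{ADTT,OTL} assume local Lipschitz continuity.

Hypothesis (S) concerns the outcome of the computation. Hypothesis (U) is automatic in finite dimensions, but in general it does not follow even from local Lipschitz continuity. For instance, $D\colon(\xi_k)\mapsto(\xi_k^{2k+1})$ is monotone and locally Lipschitzian on $\ell^2$, and it violates (U) along the basis vectors $x_k=e_k$ with $y_k=(1+1/k)e_k$.

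We describe the behavior of the algorithm of \cite{ABGR} without (S) and (U), for the same range of parameters.
\begin{itemize}
\item If $\dom A\subset X$, an explicit average of the iterates always converges weakly to a solution (Theorem~\ref{teo:main}(ii)). This covers the usual choices $X=\H$ and $X=\overline{\dom}\,A$.
\item The iterates themselves converge weakly to a solution if $\sum\tau_n^2=+\infty$, and strongly if $\sum\tau_n<+\infty$. Moreover, (U) is needed along only one subsequence of the iterates (Theorem~\ref{teo:main}(i)). These statements use Assumption~\ref{asm:H}, which holds if $\dom A\subset X$, if $X$ and $\dom A$ satisfy the usual qualification condition, or if $D$ is bounded on bounded sets. It also follows from (S) and from (U), so \cite[Theorem~3.7]{ABGR} is a special case.
\item The remaining restrictions are needed. Convergence can fail for every admissible sequence of step-sizes in $\ell^2\setminus\ell^1$ (Example~\ref{ex:all}), and it can fail for Tseng's method applied to a smooth monotone equation (Example~\ref{ex:smooth}). Neither condition on $X$ can be omitted (Examples~\ref{ex:all} and~\ref{ex:X}).
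\end{itemize}

Several known ideas enter the proofs. Apart from the projection onto $X$, an iteration is a hybrid proximal extragradient step \cite{SS} of the block type studied in \cite{MS}. The standard weak convergence theorem for such steps assumes (S); see \cite{Svaiter}. For the exact proximal point algorithm, the condition $\sum\tau_n^2=+\infty$ and the role of rotations as an obstruction go back to Br\'ezis and Lions \cite{BL}. Passing convergence from exact trajectories to perturbed ones is the principle of almost-orbits, which is surveyed in \cite{PS} and applied to forward-backward sequences in \cite{CP}. Our argument for weighted means is that of \cite{Passty}.

Two difficulties are specific to the present setting. First, the step-sizes are not ours to choose and may be summable, in which case proximal sequences generally stop short of a solution. We prove that the iterates then converge strongly, so that plain continuity can be applied to the rejected trial points. Second, proximal sequences need not stay in $X$. We therefore compare the iterates with the proximal sequences of an auxiliary operator, built if necessary on a larger space.

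Section~\ref{sec:not} collects the tools. Section~\ref{sec:main} contains the convergence theorem and the examples, Section~\ref{sec:app} the application to optimization, and Section~\ref{sec:con} a summary. The examples are verified in the Appendix.

\section{Notation and Preliminaries}\label{sec:not}

Our notation follows \cite{BC}. The arrows $\to$ and $\weak$ denote strong and weak convergence, and cluster points are sequential. We write $J_T=(\mathrm{Id}+T)^{-1}$ for the resolvent of $T$, $P_S$ and $N_S$ for the projector and the normal cone of a closed convex set $S$, and $\cone S=\bigcup_{\lambda>0}\lambda S$ for any set $S$. The following facts are standard \cite{BC}.
\begin{enumerate}
\item[(F1)] Every monotone operator has a maximally monotone extension. If $T$ is maximally monotone, then $J_T$ and $\mathrm{Id}-J_T$ are nonexpansive with full domain, and $\gra T$ is sequentially closed in the weak$\times$strong topology.
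\item[(F2)] If $T_1$ and $T_2$ are maximally monotone and $\cone(\dom T_1-\dom T_2)$ is a closed linear subspace, then $T_1+T_2$ is maximally monotone.
\item[(F3)] If $(\|w_n-w\|)_{n\in\N}$ converges for every $w$ in a nonempty set $Z$, and all weak cluster points of $(w_n)$ lie in $Z$, then $(w_n)$ converges weakly to a point of $Z$.
\end{enumerate}
For Problem~\ref{pro:main}, we set $\HH=\H\oplus\G$, $\bm X=X\times\G$, and
\[
\bm M\colon(x,u)\mapsto\big((A+C+D)x+L^*u\big)\times\big(B^{-1}u-Lx\big).
\]
By (F2), $\bm M$ is maximally monotone. Moreover, $\bm Z=\bm X\cap\zer\bm M$. We also need two classical properties of resolvents.

\begin{lem}\label{l:res}
Let $T$ be maximally monotone on a real Hilbert space.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Fix $x$ and $h$, and put $a(\alpha)=\|x-J_{\alpha T}(x-\alpha h)\|$. If $0<\alpha\le\alpha'$, then $a(\alpha)\le a(\alpha')\le(\alpha'/\alpha)\,a(\alpha)$.
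\item If $y^*\in Ty$ and $\alpha>0$, then $(y-J_{\alpha T}y)/\alpha$ belongs to $T(J_{\alpha T}y)$ and has norm at most $\|y^*\|$. In particular, if $y_{k+1}=J_{\tau_kT}y_k$ for all $k$, then $\|y_k-y_{k+1}\|/\tau_k$ is nonincreasing.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $v=x-J_{\alpha T}(x-\alpha h)$, and define $v'$ likewise with $\alpha'$. Monotonicity gives $\scal{v/\alpha-v'/\alpha'}{v'-v}\ge0$. By the Cauchy--Schwarz inequality, $(\|v\|/\alpha-\|v'\|/\alpha')(\|v'\|-\|v\|)\ge0$, which is the claim.

(ii) Use $y=J_{\alpha T}(y+\alpha y^*)$ and the nonexpansiveness of $J_{\alpha T}$.
\end{proof}

\section{Main Results}\label{sec:main}

The following is \cite[Algorithm~3.1]{ABGR} combined with the line search of that paper.

\begin{algo}\label{algo}
In the setting of Problem~\ref{pro:main}, let $(\theta,\gamma)\in\left]0,1\right[^2$ and $\tau>0$ satisfy
\begin{equation}\label{e:sigma}
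\sigma:=\theta^2+\frac{\tau}{2\beta}+\tau^2\|L\|^2<1.
\end{equation}
Put $\Lambda=\{\tau\gamma^k\mid k\in\N\}$ and $\tau_{-1}=\tau$, and take $(x_{-1},x_0,z_0,u_0)\in\H\times X\times\H\times\G$. At iteration $n$, define
\begin{align*}
\hat u_n&=u_n+\tau_{n-1}L(z_n-x_{n-1}),\\
\mathsf u_n(\alpha)&=J_{\alpha B^{-1}}(\hat u_n+\alpha Lx_n),\\
\mathsf z_n(\alpha)&=J_{\alpha A}\big(x_n-\alpha(L^*\mathsf u_n(\alpha)+Cx_n+Dx_n)\big).
\end{align*}
Let $\tau_n$ be the largest $\alpha\in\Lambda$ such that
\begin{equation}\label{e:test}
\alpha^2\|D\mathsf z_n(\alpha)-Dx_n\|^2\le\theta^2\big(\|\mathsf z_n(\alpha)-x_n\|^2+\|\mathsf u_n(\alpha)-\hat u_n\|^2\big),
\end{equation}
and set
\begin{equation}\label{e:rec}
u_{n+1}=\mathsf u_n(\tau_n),\quad z_{n+1}=\mathsf z_n(\tau_n),\quad
x_{n+1}=P_X\big(z_{n+1}-\tau_n(Dz_{n+1}-Dx_n)\big).
\end{equation}
\end{algo}

Condition \eqref{e:sigma} is equivalent to the bound $\tau<\chi(\theta)$ of \cite{ABGR}. Our statements apply to every run in which the line search stops at each iteration. By \cite[Proposition~3.3]{ABGR}, it stops if $x_n\in\overline{\dom}\,A$, or if $D|_{\dom A}$ is bounded near the projection of $x_n$ onto $\overline{\dom}\,A$. Throughout, we write
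\[
w_n=(x_n,\hat u_n),\qquad p_n=(z_{n+1},u_{n+1}),\qquad d_n=\|w_n-p_n\|,\qquad r_n=\frac{d_n}{\tau_n},
\]
and
\[
q_n=p_n+\tau_n\big(Dx_n-Dz_{n+1},\,L(z_{n+1}-x_n)\big),\qquad s_n=\frac{w_n-q_n}{\tau_n}.
\]
Note that $w_n\in\bm X$ and $w_{n+1}=P_{\bm X}q_n$.

The first proposition recasts the descent estimate of \cite[Proposition~3.6]{ABGR} in the manner of \cite{SS,Svaiter}. Its proof uses only that $\tau_n\le\tau$ and that $\tau_n$ satisfies \eqref{e:test}.

\begin{prop}\label{p:basic}
The following hold for every $n\in\N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|s_n\|\le2r_n$, $\|w_{n+1}-w_n\|\le2d_n$, and $\|w_{n+1}-p_n\|\le3d_n$.
\item There exists $s_n'\in\bm Mp_n$ with $\|s_n'-s_n\|\le d_n/\beta$. Moreover, for every $(y,y^*)\in\gra\bm M$,
\[
\scal{s_n-y^*}{p_n-y}\ge-\frac{d_n^2}{4\beta}\ge-d_nr_n.
\]
\item For every $(y,y^*)\in\gra\bm M$ with $y\in\bm X$,
\begin{equation}\label{e:fejer}
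\|w_{n+1}-y\|^2\le\|w_n-y\|^2-(1-\sigma)d_n^2-2\tau_n\scal{y^*}{p_n-y}.
\end{equation}
\item The sequence $(\|w_n-w\|)_{n\in\N}$ is nonincreasing for every $w\in\bm Z$, $\sum d_n^2<+\infty$, and $w_n-(x_n,u_n)\to0$. If $r_{n_j}\to0$ and $w_{n_j}\weak w$, then $w\in\bm Z$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By \eqref{e:test},
\begin{equation}\label{e:qp}
\|q_n-p_n\|^2\le(\theta^2+\tau^2\|L\|^2)d_n^2\le d_n^2.
\end{equation}
Hence $\|w_n-q_n\|\le2d_n$. Since $w_n\in\bm X$, we also have $\|w_{n+1}-w_n\|\le\|q_n-w_n\|$. The three bounds follow.

(ii) Let $\bm M_0$ be the monotone operator obtained from $\bm M$ by deleting $C$. The definitions of the two resolvents give
\[
\frac{x_n-z_{n+1}}{\tau_n}-L^*u_{n+1}-Cx_n-Dx_n\in Az_{n+1},\qquad
\frac{\hat u_n-u_{n+1}}{\tau_n}+Lx_n\in B^{-1}u_{n+1}.
\]
This means that $s_n-(Cx_n,0)\in\bm M_0p_n$, so we can take $s_n'=s_n+(Cz_{n+1}-Cx_n,0)$. For $y=(x,u)$, the monotonicity of $\bm M_0$ and the cocoercivity of $C$ yield
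\[
\scal{s_n-y^*}{p_n-y}\ge\scal{Cx_n-Cx}{z_{n+1}-x}\ge\beta\|Cx_n-Cx\|^2-d_n\|Cx_n-Cx\|\ge-\frac{d_n^2}{4\beta}.
\]
The last inequality in (ii) follows from $\tau_n<2\beta$.

(iii) We have $\|w_{n+1}-y\|\le\|q_n-y\|$ and
\[
\|q_n-y\|^2=\|w_n-y\|^2-d_n^2+\|q_n-p_n\|^2-2\tau_n\scal{s_n}{p_n-y}.
\]
Now use \eqref{e:qp} and (ii).

(iv) The first two assertions follow from \eqref{e:fejer} with $y^*=0$, and the third from $\|\hat u_{n+1}-u_{n+1}\|\le d_n$. For the last one, $s'_{n_j}\to0$ and $p_{n_j}\weak w\in\bm X$, so (F1) applies.
\end{proof}

The next result bounds $r_n$ by the variation of $D$ at the last rejected trial point.

\begin{prop}\label{p:rej}
Put $\tilde z_n=\mathsf z_n(\tau_n/\gamma)$ if $\tau_n<\tau$, and $\tilde z_n=z_{n+1}$ otherwise. Then $\tilde z_n\in\dom A$,
\[
\|\tilde z_n-x_n\|\le\frac{3d_n}{\gamma^2},\qquad\text{and}\qquad
r_n\le\max\Big\{\frac{d_n}{\tau},\ \frac{4}{\gamma\theta}\|D\tilde z_n-Dx_n\|\Big\}.
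\]
\end{prop}

\begin{proof}
Only the case $\tau_n<\tau$ needs an argument. Put $\tilde u=\mathsf u_n(\tau_n/\gamma)$, $\tilde d=\|w_n-(\tilde z_n,\tilde u)\|$, and $z'=J_{\tau_nA}(x_n-\tau_n(L^*\tilde u+Cx_n+Dx_n))$. By Lemma~\ref{l:res}(i),
\[
\|\hat u_n-u_{n+1}\|\le\|\hat u_n-\tilde u\|\le\frac{d_n}{\gamma},\qquad
\|x_n-z'\|\le\|x_n-\tilde z_n\|\le\frac{\|x_n-z'\|}{\gamma}.
\]
Since $\tau\|L\|<1$, we have $\|z'-z_{n+1}\|\le\|\tilde u-u_{n+1}\|\le2\|\hat u_n-\tilde u\|$. Consequently $\|x_n-\tilde z_n\|\le(d_n+2d_n/\gamma)/\gamma\le3d_n/\gamma^2$, and
\[
d_n\le\|x_n-z'\|+\|z'-z_{n+1}\|+\|\hat u_n-u_{n+1}\|\le4\tilde d.
\]
Finally, $\tau_n/\gamma$ violates \eqref{e:test}, so $(\tau_n/\gamma)\|D\tilde z_n-Dx_n\|>\theta\tilde d\ge\theta d_n/4$.
\end{proof}

The projection onto $X$ is controlled by the following compatibility condition.

\begin{asm}\label{asm:H}
At least one of the following holds.
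\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $\dom A\subset X$.
\item $\cone(X-\dom A)$ is a closed linear subspace of $\H$.
\item $\sup_{n}r_n<+\infty$.
\end{enumerate}
\end{asm}

Condition (H2) holds, for instance, if one of the sets $X$ and $\dom A$ meets the interior of the other. By Proposition~\ref{p:rej}, (H3) holds for every $X$ if $D$ is bounded on bounded sets.

We now show that one iteration is close to an exact proximal step with the same step-size. It is essential that the error is added to the \emph{squared} distance, because $(d_n)$ is only known to be square summable.

\begin{prop}\label{p:shadow}
Suppose that Assumption~\ref{asm:H} holds, and put $g_n=(w_n-w_{n+1})/\tau_n$. There exist a Hilbert space $\K$ having $\HH$ as a closed subspace, a maximally monotone operator $T$ on $\K$, a closed convex set $\Omega\subset\K$ which contains $(w_n)$ and is invariant under $J_{\alpha T}$ for all $\alpha>0$, and a constant $\kappa>0$ such that
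\begin{equation}\label{e:P}
(\forall n\in\N)(\forall y\in\Omega)(\forall y^*\in Ty)\quad
\scal{g_n-y^*}{w_{n+1}-y}\ge-\kappa d_n(1+r_n+\|y^*\|).
\end{equation}
Moreover, with $c=\kappa^2+6\kappa$ and $\varepsilon_n=c\,d_n(\tau_n+d_n)$,
\begin{equation}\label{e:S}
(\forall n\in\N)(\forall y\in\Omega)\quad\|w_{n+1}-J_{\tau_nT}y\|^2\le\|w_n-y\|^2+\varepsilon_n.
\end{equation}
Under \textup{(H1)}, one can take $T=\bm M$ and $\Omega=\K=\HH$.
\end{prop}

\begin{proof}
Since $w_{n+1}=P_{\bm X}q_n$, we have $g_n-s_n\in N_{\bm X}w_{n+1}$. By Proposition~\ref{p:basic}(i), for $y\in\bm X$ and $y^*\in\HH$,
\begin{equation}\label{e:pre}
\scal{g_n-y^*}{w_{n+1}-y}\ge\scal{s_n-y^*}{w_{n+1}-y}\ge\scal{s_n-y^*}{p_n-y}-3d_n(2r_n+\|y^*\|).
\end{equation}

(H1): Here $\dom\bm M\subset\bm X$, so \eqref{e:P} follows for $T=\bm M$ from \eqref{e:pre} and Proposition~\ref{p:basic}(ii).

(H2): The set $V=\cone(\bm X-\dom\bm M)=\cone(X-\dom A)\times\G$ is a closed subspace. By (F2), $T=\bm M+N_{\bm X}$ is maximally monotone on $\K=\HH$. Fix $\bar w\in\bm Z$, and let $\Omega$ be the closed ball with center $\bar w$ and radius $\|w_0-\bar w\|$. It contains $(w_n)$, and it is invariant under the resolvents because $0\in T\bar w$.

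Let $y\in\Omega$ and $y^*=\mu+\nu$, where $\mu\in\bm My$ and $\nu\in N_{\bm X}y$. For $a\in\bm X$ and $(b,b^*)\in\gra\bm M$,
\[
\scal{\nu}{a-b}\le\scal{\nu}{y-b}\le\scal{y^*-b^*}{y-b}.
\]
Since $\Omega$ is bounded, for each $h\in V$ the numbers $\scal{\nu}{h}/(1+\|y^*\|)$ are bounded above, uniformly in $(y,\mu,\nu)$. As $V=-V$, the uniform boundedness principle gives a constant $\kappa_0$ with $\|P_V\nu\|\le\kappa_0(1+\|y^*\|)$. Because $w_n\in\bm X$ and $w_n-p_n\in V$, we obtain
\begin{align*}
\scal{s_n-y^*}{p_n-y}&=\scal{s_n-\mu}{p_n-y}+\scal{\nu}{y-w_n}+\scal{\nu}{w_n-p_n}\\
&\ge-d_nr_n-\kappa_0d_n(1+\|y^*\|).
\end{align*}
Together with \eqref{e:pre}, this proves \eqref{e:P}.

(H3): The sequences $(w_n)$, $(p_n)$, $(s_n)$, and $(s_n')$ are bounded. By the monotonicity of $N_{\bm X}$ and of $\bm M$, and by Proposition~\ref{p:basic}(i)--(ii), there exists $\kappa>0$ such that, for all $m$ and $n$,
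\begin{align*}
\scal{g_n-g_m}{w_{n+1}-w_{m+1}}&\ge\scal{s_n-s_m}{w_{n+1}-w_{m+1}}\\
&\ge\scal{s_n'-s_m'}{p_n-p_m}-\kappa(d_n+d_m)\ge-\kappa(d_n+d_m).
\end{align*}
Let $\Omega=\K=\HH\oplus\ell^2$, and choose pairwise orthogonal vectors $f_n$ in the summand $\ell^2$ with $\|f_n\|^2=\kappa d_n$. By the last inequality, the pairs
\[
(w_{n+1}+f_n,\ g_n+f_n)\quad\text{and}\quad(w_{n+1}-f_n,\ g_n-f_n),\qquad n\in\N,
\]
form a monotone set. Let $T$ be a maximally monotone extension of it. Test $(y,y^*)\in\gra T$ against the two pairs of index $n$ and take the mean. The terms linear in $f_n$ cancel, which leaves $\scal{g_n-y^*}{w_{n+1}-y}+\kappa d_n\ge0$. Thus \eqref{e:P} holds.

It remains to deduce \eqref{e:S}. Let $y\in\Omega$, $y^+=J_{\tau_nT}y$, $y^*=(y-y^+)/\tau_n\in Ty^+$, and $t=\tau_n\|g_n-y^*\|$. Then $\tau_n\|y^*\|\le t+2d_n$, and \eqref{e:P} gives
\begin{align*}
\|w_{n+1}-y^+\|^2-\|w_n-y\|^2&=-t^2-2\tau_n\scal{g_n-y^*}{w_{n+1}-y^+}\\
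&\le-t^2+2\kappa d_n(\tau_n+3d_n+t)\\
&\le2\kappa d_n\tau_n+(\kappa^2+6\kappa)d_n^2\le\varepsilon_n.\qedhere
\end{align*}
\end{proof}

To state the main theorem, define
\begin{equation}\label{e:avg}
t_n=\sum_{k=0}^n\tau_k,\qquad\rho_n=\min_{0\le k\le n}r_k,\qquad
\bar p_n=\frac1{t_n}\sum_{k=0}^n\tau_kp_k,\qquad
\hat p_n=\frac{p_n+\rho_nt_n\bar p_n}{1+\rho_nt_n}.
\end{equation}
The point $\hat p_n$ is a convex combination of $p_0,\dots,p_n$. It can be updated recursively and requires no additional evaluation of any operator.

\begin{teo}\label{teo:main}
In the setting of Problem~\ref{pro:main}, consider a run of Algorithm~\ref{algo} in which the line search stops at each iteration.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that Assumption~\ref{asm:H} and one of the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_n\tau_n^2=+\infty$.
\item $\sum_n\tau_n<+\infty$.
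\item There is a subsequence $(x_{n_j})$ such that $Dx_{n_j}-Dy_j\to0$ for every sequence $(y_j)$ in $\dom A$ with $x_{n_j}-y_j\to0$.
\item $\inf_nr_n=0$.
\end{enumerate}
Then $(x_n,u_n)_{n\in\N}$ converges weakly to a point of $\bm Z$. In case \textup{(b)} the convergence is strong.
\item Suppose that $\dom A\subset X$. Then, with no further hypothesis, $(\hat p_n)_{n\in\N}$ converges weakly to a point of $\bm Z$.
\end{enumerate}
\end{teo}

\begin{proof}
We use the notation of Proposition~\ref{p:shadow}. By Proposition~\ref{p:basic}(iv), in (i) we may replace $(x_n,u_n)$ by $w_n$. We treat (d) first and then reduce the other cases to it.

(i)(d): If $r_m=0$ for some $m$, then $w_m=p_m$ and $s_m'=0$. In that case $w_m\in\bm Z$, and \eqref{e:fejer} gives $r_n=0$ for all $n\ge m$. Hence (d) always implies $\liminf r_n=0$. We claim that
\begin{equation}\label{e:ar}
w_n-J_Tw_n\to0.
\end{equation}

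Fix $\eta\in\left]0,1\right]$. For large $n$, let $m=m(n)$ be the largest index smaller than $n$ with $r_m\le\eta$. Then $m(n)\to+\infty$. Put $y_{m+1}=J_Tw_{m+1}$ and $y^*=w_{m+1}-y_{m+1}\in Ty_{m+1}$. Since $\|g_m\|\le2\eta$, \eqref{e:P} yields
\[
\|y^*\|^2\le(2\eta+\kappa d_m)\|y^*\|+2\kappa d_m.
\]
As $d_m\to0$, we have $\|y^*\|\le3\eta$ when $n$ is large. Define $y_{k+1}=J_{\tau_kT}y_k$ for $m<k<n$. Repeated use of Lemma~\ref{l:res}(ii) shows that $\|y_n-J_Ty_n\|\le3\eta$. For $m<k<n$ we have $\tau_k<d_k/\eta$, so \eqref{e:S} gives
\[
\|w_n-y_n\|^2\le9\eta^2+c\Big(1+\frac1\eta\Big)\sum_{k>m}d_k^2.
\]
Since $\mathrm{Id}-J_T$ is nonexpansive, $\limsup\|w_n-J_Tw_n\|\le6\eta$. This proves \eqref{e:ar}.

Now let $w_{m_j}\weak w$. Then $w\in\Omega$, and $0\in Tw$ by \eqref{e:ar} and (F1). A zero of $T$ need not belong to $\bm Z$, so we interlace $(m_j)$ with a second subsequence, in the spirit of the arguments used for unrestricted products \cite{DR}. Choose positive numbers $\eta_j\to0$ with $\eta_j^{-1}\sum_{k\ge m_j}d_k^2\to0$. Let $n_j$ be the first index $k\ge m_j$ with $r_k\le\eta_j$. Applying \eqref{e:S} with $y=w$ for $m_j\le k<n_j$, we get
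\begin{equation}\label{e:inter}
\|w_{n_j}-w\|^2-\|w_{m_j}-w\|^2\le c\Big(1+\frac1{\eta_j}\Big)\sum_{k\ge m_j}d_k^2\to0.
\end{equation}
After passing to a subsequence, $w_{n_j}\weak\bar w$, and $\bar w\in\bm Z$ by Proposition~\ref{p:basic}(iv). In particular, $\|w_{n_j}-\bar w\|^2-\|w_{m_j}-\bar w\|^2\to0$. Subtracting this from \eqref{e:inter} gives
\[
\|\bar w-w\|^2=\lim_j\scal{w_{n_j}-w_{m_j}}{\bar w-w}\le0.
\]
Thus every weak cluster point of $(w_n)$ lies in $\bm Z$, and (F3) applies.

(i)(a): Since $\sum\tau_n^2r_n^2=\sum d_n^2<+\infty$, condition (d) holds.

(i)(c): Take $y_j=\tilde z_{n_j}$. Proposition~\ref{p:rej} gives $r_{n_j}\to0$, so (d) holds.

(i)(b): Here $\sum\varepsilon_n<+\infty$. Fix $m$, and define
\begin{equation}\label{e:orbit}
y_m=w_m,\qquad y_{k+1}=J_{\tau_kT}y_k\quad(k\ge m).
\end{equation}
By \eqref{e:S},
\begin{equation}\label{e:close}
\sup_{n\ge m}\|w_n-y_n\|^2\le\sum_{k\ge m}\varepsilon_k.
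\end{equation}
By Lemma~\ref{l:res}(ii), $\|y_{k+1}-y_k\|=O(\tau_k)$, so $(y_k)$ converges strongly. Therefore
\[
\limsup_{n,n'\to\infty}\|w_n-w_{n'}\|\le2\Big(\sum_{k\ge m}\varepsilon_k\Big)^{1/2}.
\]
Since $m$ is arbitrary, $(w_n)$ is a Cauchy sequence. In particular, $x_n\to\bar x\in X$. The continuity of $D$ at $\bar x$ yields (c), hence (d), and the limit of $(w_n)$ belongs to $\bm Z$.

(ii): Suppose first that $\inf r_n=0$. By (i), $p_n\weak\bar w$ for some $\bar w\in\bm Z$. If $t_n\to+\infty$, then $\bar p_n\weak\bar w$ as well. If $(t_n)$ is bounded, then $\rho_nt_n\to0$. In both cases $\hat p_n\weak\bar w$.

Suppose now that $\inf r_n>0$. We have just seen that (b) implies (d), so $t_n\to+\infty$. Hence $\rho_nt_n\to+\infty$ and $\hat p_n-\bar p_n\to0$. Since $\dom\bm M\subset\bm X$, we can sum \eqref{e:fejer} for every $(y,y^*)\in\gra\bm M$. This gives
\[
\scal{y^*}{\bar p_n-y}\le\frac{\|w_0-y\|^2}{2t_n}.
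\]
By maximality, every weak cluster point of the bounded sequence $(\bar p_n)$ lies in $\zer\bm M=\bm Z$. Let $w$ and $w'$ be two such points. Since $\|w_n-w\|^2-\|w_n-w'\|^2$ converges, so do $\scal{w_n}{w-w'}$, $\scal{p_n}{w-w'}$, and $\scal{\bar p_n}{w-w'}$. Thus $\scal{w}{w-w'}=\scal{w'}{w-w'}$, that is, $w=w'$.
\end{proof}

\begin{rem}\label{r:main}\normalfont
\begin{enumerate}
\item Theorem~\ref{teo:main}(i) contains \cite[Theorem~3.7]{ABGR}, for every set $X$. Under (S), we have $r_n\to0$ because $d_n\to0$. Under (U), Proposition~\ref{p:rej} shows that $r_n\to0$ along every weakly convergent subsequence of the bounded sequence $(x_n)$, and hence along the whole sequence. In both cases (H3) and (d) hold.
\item Taking $\G=\{0\}$ gives the corresponding results for the line search method of \cite{BD} and, if also $C=0$, for that of \cite{Tseng}.
\item The experiments in \cite[Section~5]{ABGR} favor a warm start of the line search. Suppose, more generally, that backtracking at iteration $n$ starts from any number in $[\tau_{n-1},\tau]$, and let $I$ be the set of iterations at which this first trial is rejected. Propositions~\ref{p:basic} and~\ref{p:shadow} are unaffected, and the proof of Proposition~\ref{p:rej} applies for $n\in I$. If $I$ is finite, then $(\tau_n)$ is eventually nondecreasing, so (a) holds and (b) fails. Hence Theorem~\ref{teo:main} remains true with the same proof, provided that the subsequence in (c) is taken in $I$.
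\end{enumerate}
\end{rem}

For problems with a variational structure, we can locate the cluster points of the iterates whatever the step-sizes are.

\begin{prop}\label{p:G}
Suppose that $\dom A\subset X$, and let $\bar w\in\bm Z$. Let $G\colon\HH\to[0,+\infty]$ be convex and lower semicontinuous, with $G(y)\le\scal{y^*}{y-\bar w}$ for all $(y,y^*)\in\gra\bm M$. Then $G$ vanishes at every weak cluster point of $(x_n,u_n)_{n\in\N}$.
\end{prop}

\begin{proof}
Since $G$ vanishes on $\bm Z$, Theorem~\ref{teo:main} lets us assume that $\inf r_n>0$ and $\sum\tau_n=+\infty$. Then $\tau_n=O(d_n)$, so $\tau_n\to0$ and $\sum\varepsilon_n<+\infty$. Let $w_{n_j}\weak w$. Fix $m$, and define $(y_k)$ by \eqref{e:orbit} with $T=\bm M$. By \eqref{e:close}, along a subsequence we have $y_{n_j}\weak y$ with $\|y-w\|^2\le\sum_{k\ge m}\varepsilon_k$. Furthermore,
\[
2\tau_kG(y_{k+1})\le2\scal{y_k-y_{k+1}}{y_{k+1}-\bar w}\le\|y_k-\bar w\|^2-\|y_{k+1}-\bar w\|^2,
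\]
so $\sum\tau_kG(y_{k+1})<+\infty$. Given $\eta>0$, there is therefore a first index $k_j\ge n_j$ with $G(y_{k_j+1})\le\eta$, and
\[
\sum_{k=n_j}^{k_j}\tau_k\le\tau_{k_j}+\frac1\eta\sum_{k\ge n_j}\tau_kG(y_{k+1})\to0.
\]
Lemma~\ref{l:res}(ii) now gives $y_{k_j+1}\weak y$, whence $G(y)\le\eta$. Thus $G(y)=0$. Letting $m\to+\infty$ and using lower semicontinuity, we obtain $G(w)=0$.
\end{proof}

For example, suppose that $\G=\{0\}$, $\dom A\subset X$, and $A+C+D=\partial\phi$ for a proper lower semicontinuous convex function $\phi$. Taking $G=\phi-\min\phi$ and using (F3), we see that $(x_n)$ converges weakly to a minimizer under mere continuity of $D$.

We close the section with three examples, which are proved in the Appendix. In each of them $\G=\{0\}$ and $C=0$, so the algorithm is Tseng's method. The parameters $(\theta,\gamma)\in\left]0,1\right[^2$ and $\tau>0$ are arbitrary, since \eqref{e:sigma} holds for large $\beta$. The operator $D$ is continuous on all of $\H$, so the local boundedness condition of \cite{ABGR} is satisfied.

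\begin{exam}\label{ex:all}
Let $(\tau_n)$ be any sequence in $\Lambda$ with $\sum\tau_n^2<+\infty=\sum\tau_n$. Each of the following occurs in an instance of Problem~\ref{pro:main} on which the line search returns exactly $(\tau_n)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X=\dom A$, the sequence $(x_n)$ does not converge weakly, and none of its weak cluster points is a solution.
\item \textup{(H2)} and \textup{(H3)} hold, and both $(x_n)$ and $(\hat p_n)$ converge weakly to a point that is not a solution.
\end{enumerate}
\end{exam}

By (i), the condition $(\tau_n)\notin\ell^2\setminus\ell^1$ is the weakest condition on the step-sizes alone that can replace (S) under Assumption~\ref{asm:H}. By (ii), the inclusion in Theorem~\ref{teo:main}(ii) cannot be relaxed to Assumption~\ref{asm:H}. In Example~\ref{ex:all}, $D$ is monotone only on $\dom A$. The next example shows that global monotonicity does not restore convergence.

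\begin{exam}\label{ex:smooth}
There is an instance with $A=0$, $X=\H$, and $D=S+\nabla\Phi$, where $S$ is a bounded skew linear operator and $\Phi\colon\H\to\R$ is convex and of class $C^\infty$, in which $(x_n)$ does not converge weakly and none of its weak cluster points is a solution. Alternatively, $\Phi$ can be taken convex, Lipschitzian, and of class $C^1$, so that $D$ is bounded on bounded sets.
\end{exam}

In this example the recurrence is also the extragradient method with a step-size test of Khobotov's type \cite{Kho}. The last example shows that, because of the projection, even the Br\'ezis--Lions condition is insufficient without Assumption~\ref{asm:H}.

\begin{exam}\label{ex:X}
There are two instances of Problem~\ref{pro:main} in which $(x_n)$ does not converge weakly, one with $\sum\tau_n^2=+\infty$ and one with $\sum\tau_n<+\infty$.
\end{exam}

\section{Application to convex optimization problems}\label{sec:app}

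We return to the model of \cite[Section~4]{ABGR}. Let $\mathcal Y$ be a real Hilbert space, preordered by a nonempty closed convex cone $K$.

\begin{pro}\label{pro:opt}
Let $f$, $g$, and $\psi$ be proper lower semicontinuous convex functions on $\H$, $\G$, and $\mathcal Y$, respectively, with $\psi$ nondecreasing for this preorder. Let $F\colon\H\to\mathcal Y$ be of class $C^1$ and convex for this preorder. Let $h\colon\H\to\R$ be convex with a $\beta^{-1}$-Lipschitzian gradient, and let $L\colon\H\to\G$ be linear and bounded. We wish to minimize $f+g\circ L+h+\psi\circ F$, assuming that the system
\begin{equation}\label{e:KT}
0\in\partial f(x)+\nabla h(x)+\nabla F(x)^*\xi+L^*u,\qquad F(x)\in\partial\psi^*(\xi),\qquad Lx\in\partial g^*(u)
\end{equation}
has a solution $(x,\xi,u)$.
\end{pro}

We recall the following from the proof of \cite[Theorem~4.4]{ABGR}. System \eqref{e:KT} is solvable under the existence and qualification conditions of that theorem, and the first component of any solution is a minimizer. Moreover, \eqref{e:KT} is the instance of Problem~\ref{pro:main} with primal space $\H\oplus\mathcal Y$, linear operator $(x,\xi)\mapsto Lx$, and
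\begin{gather*}
A=\partial f\times\partial\psi^*,\qquad B=\partial g,\qquad X=\overline{\dom}\,f\times\overline{\dom}\,\psi^*=\overline{\dom}\,A,\\
C(x,\xi)=(\nabla h(x),0),\qquad D(x,\xi)=(\nabla F(x)^*\xi,-F(x)).
\end{gather*}
With these data, Algorithm~\ref{algo} is \cite[Algorithm~4.3]{ABGR}, and its line search always stops because $X=\overline{\dom}\,A$. Convergence is proved in \cite{ABGR} under (S), or when $\nabla F$ is uniformly continuous on the weakly compact subsets of $\overline{\dom}\,f$. The next result needs neither.

\begin{teo}\label{teo:opt}
Apply Algorithm~\ref{algo} to Problem~\ref{pro:opt} as above, and denote the iterates by $(x_n,\xi_n,u_n)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The averages $\hat p_n$ in \eqref{e:avg} converge weakly to a solution of \eqref{e:KT}.
\item If $(\tau_n)\notin\ell^2\setminus\ell^1$, then $(x_n,\xi_n,u_n)$ converges weakly to a solution of \eqref{e:KT}.
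\item If $f+h$ is strictly convex, then $(x_n)$ converges weakly to the minimizer.
\end{enumerate}
\end{teo}

\begin{proof}
Since (H1) holds, (i) and (ii) follow from Theorem~\ref{teo:main}. For (iii), let $\bar w=(\bar x,\bar\xi,\bar u)$ solve \eqref{e:KT}, and put $\bar v=-\nabla F(\bar x)^*\bar\xi-L^*\bar u\in\partial(f+h)(\bar x)$. Define
\[
G(x,\xi,u)=(f+h)(x)-(f+h)(\bar x)-\scal{\bar v}{x-\bar x}\ge0.
\]
The operators $\partial\psi^*$ and $\partial g^*$ are monotone, and $D$ is monotone on $\dom A$ \cite[Remark~4.5]{ABGR}. Hence, for $y=(x,\xi,u)$ and $y^*\in\bm My$, there exists $v\in\partial(f+h)(x)$ such that
\[
\scal{y^*}{y-\bar w}\ge\scal{v-\bar v}{x-\bar x}\ge G(y).
\]
By strict convexity, $G(x,\xi,u)=0$ forces $x=\bar x$. Since the iterates are bounded, Proposition~\ref{p:G} gives $x_n\weak\bar x$.
\end{proof}

\section{Conclusion}\label{sec:con}

Under Assumption~\ref{asm:H}, the iterates of the primal-dual line search method of \cite{ABGR} can fail to converge to a solution only when the accepted step-sizes are square summable but not summable. Every such sequence in $\Lambda$ does occur in a divergent run. When $\dom A\subset X$, the average \eqref{e:avg} removes this exception, and continuity of $D$ is then enough in every Hilbert space. The results are qualitative: we do not claim any rate of convergence.

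\appendix
\section{Details of the examples}

The following lemma forces the line search to return prescribed step-sizes.

\begin{lem}\label{l:real}
Consider an instance $(\H_0,A_0,D_0,X_0)$ of Problem~\ref{pro:main} with $\G=\{0\}$, $C=0$, and solution set $Z_0$, where $D_0$ is a bounded linear operator with $\tau\|D_0\|\le\theta$. Run \eqref{e:rec} with a prescribed sequence $(\tau_n)$ in $\Lambda$, and put
\[
F_n=\{x_n,z_{n+1}\},\qquad R_n=\{\mathsf z_n(\alpha)\mid\alpha\in\Lambda,\ \alpha>\tau_n\}.
\]
Suppose that $(x_n)$ has no strong cluster point, that the sets $F_n$ are pairwise disjoint, and that $F_n\cap R_n=\varnothing$ for every $n$. Then there is a $C^\infty$ function $\varphi\colon\H_0\to\R$ such that
\[
\H=\H_0\oplus\R,\quad A=A_0\times N_{\{0\}},\quad X=X_0\times\{0\},\quad D(x,t)=(D_0x,\varphi(x))
\]
is an instance with solution set $Z_0\times\{0\}$, on which Algorithm~\ref{algo}, started at $(x_0,0)$, produces the step-sizes $\tau_n$ and the iterates $(x_n,0)$.
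\end{lem}

\begin{proof}
For any $\varphi$ we have $A+D=(A_0+D_0)\times N_{\{0\}}$. This operator is maximally monotone, and the solution set is as stated.

The prescribed step-sizes satisfy \eqref{e:test} for $D_0$, so $z_{n+1}-x_n\to0$ by Proposition~\ref{p:basic}. Hence $\bigcup_nF_n$ has no accumulation point. Around each point of $F_n$, choose a closed ball of radius at most $1/(n+1)$ that meets the finite set $R_0\cup\dots\cup R_n$ at most in its center. We can take all these balls pairwise disjoint, and they form a locally finite family.

Let $K_n\ge0$ bound $\|\mathsf z_n(\alpha)-x_n\|/\alpha$ for $\alpha\in\Lambda$ with $\alpha>\tau_n$. Choose $0=c_{-1}<c_0<c_1<\cdots$ with $\min\{c_n-c_{n-1},c_{n+1}-c_n\}>K_n$. For each ball of index $n$, take a smooth function supported in that ball, with values in $[0,c_n]$ and equal to $c_n$ at the center. Let $\varphi$ be the sum of these functions.

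Then $\varphi(x_n)=\varphi(z_{n+1})=c_n$, so $\tau_n$ passes the test. If $z\in R_n$, then $\varphi(z)\le c_{n-1}$ or $\varphi(z)\ge c_{n+1}$. Thus $|\varphi(z)-\varphi(x_n)|>K_n$, and every larger element of $\Lambda$ is rejected. The claim follows by induction on $n$.
\end{proof}

\subsection*{Example~\ref{ex:all}}
Let $E=L^2([0,1];\mathbb C)$, with variable $\omega$, and regard $\H_0=\mathbb C\oplus E$ as a real Hilbert space. For $0<\lambda\le\theta/(2\tau)$, define the skew operator
\[
S(\zeta,f)=-i\lambda(\zeta,\omega f).
\]
Its norm is $\lambda$ and its only zero is $0$. Take $A_0=0$, $D_0=S$, $X_0=\H_0$, and $x_0=(1,1)$, and put $h_n=\lambda\tau_n\le1/2$. Then \eqref{e:rec} gives $\mathsf z_n(\alpha)=x_n-\alpha Sx_n$ and
\[
x_n=(\pi_n(1),\pi_n),\qquad\text{where}\quad\pi_n(\omega)=\prod_{k<n}(1+ih_k\omega-h_k^2\omega^2).
\]
For $0\le s\le1/2$, we have $|1+is-s^2|^2=1-s^2+s^4\le1$ and
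\begin{equation}\label{e:log}
\log(1+is-s^2)=is-\frac{s^2}2+O(s^3),\qquad\log(1+is)=is+\frac{s^2}2+O(s^3).
\end{equation}
Put $T_n=\sum_{k<n}h_k$, so that $T_n\to+\infty$ and $T_{n+1}-T_n\to0$. Since $\sum h_k^2<+\infty$, the functions $e^{-iT_n\omega}\pi_n(\omega)$ converge uniformly to a continuous function $\varpi$ without zeros.

The cluster points of $(\pi_n(1))$ therefore fill the circle of radius $|\varpi(1)|>0$. By the Riemann--Lebesgue lemma, $\pi_n\weak0$ in $E$, while $\|\pi_n\|\to\|\varpi\|>0$. Hence $(x_n)$ has no strong cluster point. The $E$-components of $x_n$ and $\mathsf z_n(\alpha)$ are the polynomials $\pi_n$ and $(1+i\lambda\alpha\omega)\pi_n$, of degrees $2n$ and $2n+1$. The disjointness hypotheses of Lemma~\ref{l:real} follow, and the lemma gives (i).

For (ii), take $X_0=\R\oplus E$ instead. The $E$-components are unchanged, and the first component of $x_n$ becomes $\prod_{k<n}(1-h_k^2)$, which has a limit $\zeta>0$. In the instance given by Lemma~\ref{l:real}, $x_n$ and $p_n$ converge weakly to $(\zeta,0,0)$, which is not a solution. So does $\hat p_n$, because $t_n\to+\infty$. Finally, $X-\dom A=\H_0\times\{0\}$, and $r_n\le\lambda\|x_n\|$ is bounded. \qed

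\subsection*{Example~\ref{ex:smooth}}
We keep the sequences of part (i) above and work in $\H=\H_0$. Let $(\tau_n)$ consist of successive blocks, in which the value $\tau\gamma^k$ is repeated $\lceil3\gamma^{-k}\rceil$ times, for $k=0,1,\dots$. This sequence is nonincreasing and belongs to $\ell^2\setminus\ell^1$. We shall separate the trial points to be rejected from the whole trajectory by hyperplanes.

For each $n$ with $\tau_n<\tau$, put $\delta=h_n/\gamma\le\lambda\tau$ and $b=3\delta/2$, and define
\[
\Psi_n(\zeta,f)=\operatorname{Re}\int_0^1e^{-ib\omega}\frac{f(\omega)}{\pi_n(\omega)}\,d\omega,\qquad
\mu_n=\max\{1+\delta^6,\Psi_n(z_{n+1})\}.
\]
We claim that, if $\lambda$ is small enough, then for all such $n$ and all $m\in\N$,
\begin{equation}\label{e:sep}
\max\{\Psi_n(x_m),\Psi_n(z_{m+1})\}\le\mu_n<\Psi_n\big(\mathsf z_n(\tau_n/\gamma)\big).
\end{equation}
The implicit constants below do not depend on $m$, $n$, or $\lambda$.

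The number $\Psi_n(\mathsf z_n(\alpha))=\int_0^1(\cos b\omega+\lambda\alpha\omega\sin b\omega)\,d\omega$ increases strictly with $\alpha$. At $\alpha=\tau_n/\gamma$ it equals
\[
1-\frac{b^2}6+\frac{\delta b}3+O(\delta^4)=1+\frac{\delta^2}8+O(\delta^4).
\]
This proves the strict inequality in \eqref{e:sep} for small $\lambda$.

If $m\ge n$, then $|\pi_m/\pi_n|\le1$. If $m>n$ and $s=h_n\omega$, then
\[
|(1+ih_m\omega)\pi_m/\pi_n|^2\le(1+s^2)(1-s^2+s^4)=1+s^6.
\]
So the first inequality in \eqref{e:sep} holds for $m\ge n$.

Now let $m<n$, and put $t=\sum_{m<k<n}h_k$ and $H=2h_m^2+\sum_{m<k<n}h_k^2$. Note that $H=O(\lambda^2)$. By \eqref{e:log}, the integrand defining $\Psi_n(z_{m+1})$ is
\[
\exp\big(-i\vartheta\omega+H\omega^2/2+O(\lambda H)\big),\qquad\text{where}\quad\vartheta=b+t.
\]
The integrand for $x_m$ has the same form, with $\vartheta=b+t+h_m$ and with $(H-h_m^2)\omega^2/2$ as the quadratic term. In both cases, the value of $\Psi_n$ is at most
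\begin{equation}\label{e:sinc}
\frac{\sin\vartheta}{\vartheta}+H\Big(\frac16+O(\lambda)\Big).
\end{equation}
We have $H\le2h_m^2+h_mt$. If $h_m\le\delta$, this gives $H\le\frac89(b+t)^2$. If $h_m>\delta$, a whole block lies strictly between $m$ and $n$, so $t\ge3\lambda\tau\ge3h_m$ and $H\le\frac59t^2$. Thus $H\le\frac89\vartheta^2$ in all cases.

For $\vartheta\le1$ we have $\sin\vartheta/\vartheta\le1-\frac{19}{120}\vartheta^2$, and $\frac{19}{120}>\frac89\cdot\frac16$. For $\vartheta\ge1$ we have $\sin\vartheta/\vartheta\le\sin1<1$, while $H=O(\lambda^2)$. Hence \eqref{e:sinc} is at most $1$ for small $\lambda$, and \eqref{e:sep} is proved. Fix such a $\lambda$.

Let $\chi\colon\R\to\R$ be convex and of class $C^\infty$, zero on $\left]-\infty,0\right]$ and positive elsewhere. With constants $c_n>0$ to be chosen, set
\[
\Phi(x)=\sum_{n\colon\tau_n<\tau}c_n\,\chi\big(\Psi_n(x)-\mu_n\big).
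\]
The functionals $\Psi_n$ are uniformly bounded, and they tend to zero pointwise by the Riemann--Lebesgue lemma. Since $\mu_n\ge1$, the sum is locally finite. Thus $\Phi$ is nonnegative, convex, and of class $C^\infty$. By \eqref{e:sep}, $\Phi$ and $\nabla\Phi$ vanish at every $x_m$ and $z_{m+1}$. They also vanish at $0$, so the continuous monotone operator $D=S+\nabla\Phi$ has a zero.

Choose $c_n$ so large that $\Phi(\mathsf z_n(\alpha))>3\lambda\|\mathsf z_n(\alpha)-x_n\|$ for $\alpha=\tau_n/\gamma$. By convexity and $\Phi(x_n)=0$, this inequality persists for larger $\alpha$, and it implies $\|\nabla\Phi(\mathsf z_n(\alpha))\|>3\lambda$. Since $\|Sx_n\|\le\sqrt2\lambda$ and $\tau\|S\|\le1$, for $\tau_n/\gamma\le\alpha\le\tau$ we obtain
\begin{equation}\label{e:reject}
\|D\mathsf z_n(\alpha)-Dx_n\|\ge3\lambda-\|Sx_n\|>\|Sx_n\|=\frac{\|\mathsf z_n(\alpha)-x_n\|}{\alpha}.
\end{equation}
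These step-sizes are rejected, whereas $\tau_n$ is accepted because $D=S$ at $x_n$ and $z_{n+1}$. The algorithm therefore generates $(x_n)$. Every zero of $D$ has first component $0$, because $\Phi$ does not depend on $\zeta$. The behavior of $(\pi_n(1))$ now gives the conclusion.

For the Lipschitzian version, replace $\Phi$ by $\Phi_1(x)=\min_y\big(\Phi(y)+3\lambda\|x-y\|\big)$. This function is convex and $3\lambda$-Lipschitzian, and $0\le\Phi_1\le\Phi$. If $y$ attains the minimum at $x$, then $\Phi_1(x+\cdot)-\Phi_1(x)\le\Phi(y+\cdot)-\Phi(y)$. By convexity, $\Phi_1$ is Fr\'echet differentiable at $x$ with gradient $\nabla\Phi(y)$, and a Fr\'echet differentiable convex function is of class $C^1$ \cite[Chapter~17]{BC}. Optimality of $y$ gives $\|\nabla\Phi(y)\|\le3\lambda$, with equality if $y\ne x$. At the rejected trial points we must therefore have $y\ne x$ and $\|\nabla\Phi_1\|=3\lambda$, so \eqref{e:reject} still holds. \qed

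\subsection*{Example~\ref{ex:X}}
Let $E$ be a real Hilbert space with orthonormal basis $e,e_0,e_1,\dots$. Put $f_j=e_j$ for even $j$ and $f_j=(e+e_j)/\sqrt2$ for odd $j$. We construct points $\xi_n\in E$, heights $\delta_n>0$, and step-sizes $\tau_n\in\Lambda$ such that, with
\[
\zeta_n=(\xi_{n+1},\delta_n)\quad\text{and}\quad\Delta_n=(\xi_n,0)-\zeta_n\quad\text{in }E\oplus\R,
\]
the pairs $(\zeta_n,\Delta_n/\tau_n)$ and $(0,0)$ form a monotone set. Writing $Q(n,m)=\scal{\Delta_n}{\zeta_n-\zeta_m}$, we need $\scal{\Delta_n}{\zeta_n}\ge0$ and
\begin{equation}\label{e:Q}
\frac{Q(n,m)}{\tau_n}+\frac{Q(m,n)}{\tau_m}\ge0.
\end{equation}

Start from $\xi_0=f_0$ and proceed in stages. Stage $j$ begins at a positive multiple of $f_j$. Identify the plane spanned by $f_j$ and $f_{j+1}$ with $\mathbb C$, so that $f_j=1$ and $f_{j+1}=i$. For a large integer $N$, put
\[
\mu=\exp\big((i\pi/2-2^{-j-3})/N\big),\qquad\mu^{-1}-1=a-ib.
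\]
For fixed $j$, both $a$ and $b$ are positive and of exact order $1/N$. The stage has $N$ \emph{short} steps $\xi_{n+1}=\mu\xi_n$ with a common step-size, and they end at a positive multiple of $f_{j+1}$. If $j$ is odd, we append one \emph{long} step $\xi_{n+1}=(1-a)\xi_n$ with $\tau_n=\tau$. All steps of the stage have height $\delta=\sqrt a/4$.

We require $1-a\ge\exp(-2^{-j-3})$. Then $\|\xi_n\|$ decreases strictly and stays in $[1/2,1]$, so $\scal{\Delta_n}{\zeta_n}\ge a/4-a/16>0$. To check \eqref{e:Q}, let $n$ be a step of stage $j$.
\begin{enumerate}
\item If $n$ and $m$ are short steps of this stage, then $\tau_n=\tau_m$ and $Q(n,m)+Q(m,n)=a\|\xi_{n+1}-\xi_{m+1}\|^2\ge0$.
\item If $n$ is long and $m$ belongs to an earlier stage, then $\xi_n$ and $\xi_{n+1}$ are multiples of $e_{j+1}$, which is orthogonal to $\xi_m$ and $\xi_{m+1}$. Hence $Q(n,m)=\scal{\Delta_n}{\zeta_n}+\delta_n\delta_m>0$, and likewise $Q(m,n)>0$.
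\item If $n$ is short and $m$ belongs to an earlier stage, then $Q(n,m)\ge\delta(\delta_m-\delta)-2|a-ib|$. Since $\delta$ is of exact order $N^{-1/2}$, we can fix $N$ so that this is positive for all these finitely many $m$.
\item If $n$ is short and $m$ is the long step of this stage, then $\xi_{m+1}=\nu\xi_{n+1}$ with $|\nu|<1$ and $\operatorname{Im}\nu\ge0$. Hence $Q(n,m)=\big(a(1-\operatorname{Re}\nu)+b\operatorname{Im}\nu\big)\|\xi_{n+1}\|^2>0$.
\end{enumerate}
The last two cases involve finitely many pairs, and $Q$ does not depend on the step-sizes. So \eqref{e:Q} holds once the common step-size of the short steps is small enough. We also take it smaller than $2^{-j}/N$. This completes stage $j$.

Let $A_1$ be a maximally monotone extension of the resulting set. Then $J_{\tau_nA_1}(\xi_n,0)=\zeta_n$. Take
\[
\H_0=E\oplus\R\oplus\R,\quad A_0=A_1\times\mathrm{Id},\quad D_0=0,\quad X_0=E\times\{0\}\times\R,\quad x_0=(\xi_0,0,1).
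\]
The origin is a solution, and \eqref{e:rec} gives $x_n=(\xi_n,0,\varrho_n)$ and $z_{n+1}=(\xi_{n+1},\delta_n,\varrho_{n+1})$ with $\varrho_n>0$. The sets $F_n$ of Lemma~\ref{l:real} are pairwise disjoint, because the points $\xi_n$ are distinct and $\delta_n>0$. The last coordinate of $\mathsf z_n(\alpha)$ is $\varrho_n/(1+\alpha)$, so $F_n\cap R_n=\varnothing$. The component of $\xi_n$ orthogonal to $e$ tends weakly to $0$ and has norm at least $1/(2\sqrt2)$, so $(x_n)$ has no strong cluster point. Lemma~\ref{l:real} therefore applies.

The sequence $(\xi_n)$ has both $0$ and a positive multiple of $e$ as weak cluster points, so it does not converge weakly. The long steps give $\sum\tau_n^2=+\infty$. The same construction without long steps gives $\sum\tau_n<+\infty$. \qed

\end{document}
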